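# INVERSE LINEAR BANDITS VIA ONE RIDGE REGRESSION: THE OPTIMAL PRICE OF HIDDEN REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inverse reinforcement learning (IRL) infers rewards from behavior. We study how accurately rewards can be recovered from the $T$ actions of one run of a $d$-dimensional linear bandit algorithm. The best known estimator exceeds the information-theoretic benchmark by a factor $\tilde O(d^{2})$ for Phased Elimination and $\tilde O(d^{7/2})$ for LinUCB, provided that their confidence intervals are inflated. We give a closed-form estimator whose factor is $\tilde O(d^{3/2})$ for both, without inflation, and prove that no estimator covering both has a smaller exponent. For Phased Elimination, our bounds match up to an absolute constant. The same estimator handles Thompson sampling and, under Gaussian noise, any algorithm with a sufficiently confident bound on its sum of squared gaps.

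## 1 INTRODUCTION

Rewards are often harder to specify than behavior is to observe, which motivates IRL (Ng & Russell, 2000). An optimal policy does not identify its reward, but an agent that is still learning reveals more. Guo et al. (2022) exploited this for multi-armed bandits, and Guha et al. (2024) did so for linear bandits under geometric assumptions.

The strongest result we know for general action sets is in *Inverse Linear Bandits via Linear Programs*, cited below as [ILP]. Let
$$\hat V=I+\sum_{t\le T}a_ta_t^\top,\qquad \overline V=\mathbb E\hat V.$$
[ILP] proves a lower bound of order $\|a\|_{\overline V^{-1}}$ for estimating the reward of an action $a$, valid even when rewards are observed. It also gives a linear program whose error is a polynomial multiple of this benchmark. It leaves open the correct multiple and the treatment of other demonstrators, such as Thompson sampling.

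Say that an estimator has *factor $K$ against $V$* if, given the optimal reward value, its error is at most $K\|a\|_{V^{-1}}$ for all actions $a$, with probability $1-O(1/T)$. The table summarizes the factors, omitting logarithms.

| Demonstrator | Against $\hat V$: [ILP] | Against $\hat V$: ours (tight) | Against $\overline V$: [ILP] | Against $\overline V$: our upper bound | Against $\overline V$: our lower bound |
|---|---|---|---|---|---|
| Phased Elimination | $d$ | $d$ | $d^2$ | $d^{3/2}$ | $d^{3/2}$ |
| LinUCB | $d$ | $d$ | $d^{7/2}$ | $d^{3/2}$ | $d$ |
| Thompson sampling | none | $d^{3/2}$ | none | $d^{5/2}$ | $d^{3/2}$ |

**Our Contributions.**

- We prove that hiding the rewards has an unavoidable cost polynomial in $d$ (Theorems 1 and 2). We also show that the term of [ILP] accounting for an inexact optimal value needs correction (Proposition 3).
- We attain every upper bound in the table with one estimator, which knows neither the demonstrator nor its hyperparameters (Theorems 5 and 7). The bounds of [ILP] against $\overline V$ need a confidence parameter $\delta\le e^{-\Omega(d)}$. Ours allow every $\delta\le1/T$.
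- We extend the guarantee to demonstrators specified only by a performance bound (Theorem 7, case 3).

## 2 RELATED WORK

**Stochastic Linear Bandits.** We use the mixture martingale of Abbasi-Yadkori et al. (2011). Flynn et al. (2023) showed that mixtures can yield a smaller radius than the usual one, and this slack lets us drop inflation. Our upper bound for Thompson sampling adapts the unsaturated-arm argument of Agrawal & Goyal (2013); see also Abeille & Lazaric (2017). Lattimore & Szepesvári (2017) and Banerjee et al. (2023) bound the expected design matrix of low-regret algorithms from below by changing measure. We apply that idea to the realized matrix.

**IRL.** Guha et al. (2024) already use least squares, on selected actions from the last phase of Phased Elimination. From [ILP] we take three ideas: bounding the error in the $\hat V$-norm through the gaps of played actions, comparing designs on nested sets, and bounding LinUCB's final widths by gaps. Our comparison of $\hat V$ with $\overline V$ avoids its auxiliary elimination algorithm. Petriconi et al. (2026) invert randomized multi-armed learners, targeting their internal beliefs rather than the true rewards.

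## 3 PROBLEM FORMULATION

**Stochastic Linear Bandits.** The action set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$. The parameter $\theta^*$ lies in
$$\Theta=\{\theta:\|\theta\|_2\le\sqrt d,\ \max_{a\in\mathcal A}|a^\top\theta|\le1\}.$$
Action $a_t$ earns $a_t^\top\theta^*+\eta_t$, where $\eta_t$ is conditionally 1-sub-Gaussian. Write $\mu^*=\max_a a^\top\theta^*$, $\Delta_a=\mu^*-a^\top\theta^*$ and $\Delta_t=\Delta_{a_t}$.

Throughout, $T\ge2d$, $\delta\le1/T$ and $p=d+\log(1/\delta)$. The letters $c,C$ denote positive absolute constants.

**Demonstrator I: Phased Elimination.** Put $\mathcal A_1=\mathcal A$ and
$$\epsilon_\ell=2^{-\ell},\qquad p_\ell=d\log6+\log\frac{\ell(\ell+1)}\delta,\qquad N_\ell=8dp_\ell/\epsilon_\ell^2.$$
Phase $\ell$ computes a G-optimal design $\pi_\ell$ on $\mathcal A_\ell$, within its span, with at most $d(d+1)/2$ support points. It plays each $a$ exactly $\lceil N_\ell\pi_\ell(a)\rceil$ times, in a fixed order. Let $W_\ell$ be $I$ plus this phase's Gram matrix, and let $\hat\theta_\ell$ be the corresponding ridge estimate. An action $a$ survives if $\max_{b\in\mathcal A_\ell}\hat\theta_\ell^\top(b-a)\le2\epsilon_\ell$.

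Let $L\le\log_4T$ be the largest integer with $2\sum_{\ell\le L}N_\ell\le T$, and assume $L\ge1$ for this demonstrator. Phase $\ell$ has length in $[N_\ell,2N_\ell]$, and $T<N_{L+2}$. Thus every run completes $L$ phases and starts at most $L+2$. In these phases $p_\ell\asymp p$.

**Demonstrators II and III: LinUCB and Thompson Sampling.** Let $V_t=I+\sum_{r<t}a_ra_r^\top$, and let $\theta_t$ be the ridge estimate before round $t$. Put
$$q_t=2\log(1/\delta)+d\log(1+t/d),\qquad\rho_t=\sqrt d+\sqrt{q_t},\qquad\rho=\rho_T.$$
LinUCB maximizes $a^\top\theta_t+\rho_t\|a\|_{V_t^{-1}}$. Thompson sampling draws $\tilde\theta_t\sim\mathcal N(\theta_t,\rho_t^2V_t^{-1})$ and maximizes $a^\top\tilde\theta_t$. Ties are broken in a fixed order. Demonstrators I and II are those of [ILP], with rounding made explicit.

**Inverse Linear Bandits.** An estimator receives $a_1,\dots,a_T$ and numbers $\mu,\kappa$ with $\mu\in[\mu^*,\mu^*+\kappa]$. It observes no rewards. For its output $\hat\theta$, write $\operatorname{err}(a)=|a^\top(\hat\theta-\theta^*)|$.

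## 4 FUNDAMENTAL LIMITS WHEN REWARDS ARE HIDDEN

In this section the estimator may be randomized and may know $\mathcal A$, the demonstrator and $\delta$. Proofs are in Appendix B.

**Theorem 1.** *Consider Phased Elimination with standard Gaussian noise. Let $d\ge C$ and $L\ge2\lceil\log_2d\rceil$, and let $0\le J\le L/4$ be an integer. There are a finite action set, an action $a$ in it, and two parameters with the same $\mu^*$ such that every estimator given $\mu^*$ satisfies*
$$\operatorname{err}(a)\ge c\max\left\{\sqrt{dpL}\,\|a\|_{\hat V^{-1}},\ \sqrt{dp(L+dJ)}\,\|a\|_{\overline V^{-1}}\right\}$$
*with probability at least $3^{-J-1}$ under one of the two parameters.*

Taking $J=1$ gives error $cd^{3/2}\|a\|_{\overline V^{-1}}$ with probability at least $1/9$. Taking $J=\lfloor L/4\rfloor$ gives error $cd\sqrt{pL}\,\|a\|_{\overline V^{-1}}$ with probability at least $T^{-1/4}/3$. Hence the factor against $\overline V$ is $\Omega(d\sqrt{pL})$.

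The construction places very informative actions exactly at an elimination threshold. They survive about half the time, which makes $\overline V$ large. When none survives, the two parameters produce identical demonstrations.

**Theorem 2.** *Let $d\ge C$ and consider either*

1. *LinUCB with $T\ge d\rho^2$, and put $K=c\rho\sqrt d$; or*
2. *Thompson sampling with $d^3\rho^2\le T\le e^{cd}$, and put $K=c\rho d$.*

*There are two noiseless instances with a common action set and $\mu^*=0$, and an action $a$, such that every estimator has $\operatorname{err}(a)\ge K\max\{\|a\|_{\hat V^{-1}},\|a\|_{\overline V^{-1}}\}$ with probability at least $1/3$ on one of them.*

[ILP] charges an additive $\sqrt d\,\kappa$ for the inaccuracy of $\mu$. This is not always enough.

**Proposition 3.** *Consider Phased Elimination with $d=1$, $\delta=1/T$ and standard Gaussian noise. There are two instances with the same $\mathcal A,\mu,\kappa$, and an action $a$ with $\|a\|_{\hat V^{-1}}\le\kappa=T^{-1/4}$, such that every estimator has $\operatorname{err}(a)\ge0.1$ with probability at least $1/2-o(1)$ on one of them, as $T\to\infty$.*

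Thus Theorem 7(1) of [ILP] cannot hold as stated for all $\kappa>0$. Its proof assumes that a feasible point differs by at most $\kappa$, on played actions, from a point feasible without slack. We replace $\sqrt d\,\kappa$ by
$$E_\kappa(a)=\kappa\min\left\{1/|\mu^*|,\ \sqrt T\,\|a\|_{\hat V^{-1}}\right\},$$
with $1/0=\infty$.

## 5 WARMUP: THE ESTIMATOR AND PHASED ELIMINATION

The estimator runs ridge regression as if every played action had earned the optimal reward.

---
**Algorithm 1** Constant-label ridge regression

1. Let $m$ be the point of $[\mu-\kappa,\mu]$ closest to zero.
2. Return $\hat\theta=m\,\hat V^{-1}\sum_{t=1}^Ta_t$.
---

It takes one pass over the demonstration and $O(Td^2+d^3)$ time. Its error is controlled by
$$D=\Big(d+\sum_{t=1}^T\Delta_t^2\Big)^{1/2}.$$

**Theorem 4.** *For every action sequence and every $a\in\mathcal A$, Algorithm 1 satisfies*
$$\operatorname{err}(a)\le D\|a\|_{\hat V^{-1}}+E_\kappa(a).$$

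**Theorem 5.** *For Phased Elimination, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $a\in\mathcal A$,*
$$\operatorname{err}(a)\le C\min\left\{\sqrt{dpL}\,\|a\|_{\hat V^{-1}},\ d\sqrt{pL}\,\|a\|_{\overline V^{-1}}\right\}+E_\kappa(a).$$

In the range of Theorem 1, the optimal factors are therefore $\Theta(\sqrt{dpL})$ against $\hat V$ and $\Theta(d\sqrt{pL})$ against $\overline V$, with no logarithmic gap.

*Remark on optimality.* These are worst-case statements. Algorithm 1 returns zero when $\mu^*=0$, so bounds of this order, including those of [ILP], do not imply small relative error on the gaps. Particular instances can allow more, as in Guo et al. (2022).

## 6 A UNIFIED GUARANTEE FOR GENERAL DEMONSTRATORS

### 6.1 From Realized to Expected Designs

For $Q\ge\sqrt d$, call a run *$Q$-regular* if
$$D\le Q\qquad\text{and}\qquad\sqrt d\,\|a\|_{\hat V^{-1}}\le2\Delta_a+4Q/\sqrt T\quad\text{for all }a\in\mathcal A.\tag{1}$$
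A regular run covers every action of small gap, and hence covers the actions that another run is likely to play.

**Lemma 6.** *If $\mathbb P(D>Q)\le3/T$, then every $Q$-regular run satisfies $\overline V\preceq137(Q^2/d)\hat V$.*

### 6.2 Main Result

**Theorem 7.** *Suppose that one of the following holds.*

1. *The demonstrator is LinUCB, and $Q=C\rho\sqrt{d\log T}$.*
2. *The demonstrator is Thompson sampling, and $Q=C\rho^2\sqrt p$.*
3. *The noise is standard Gaussian, $\sqrt d\le Q\le\sqrt T/4$, and the demonstrator is any algorithm with $\mathbb P_\theta(D>Q)\le(9T)^{-4d}$ for every $\theta\in4\Theta$, where gaps are computed under $\theta$.*

*Then, with probability at least $1-\delta$, $1-3\delta$ and $1-2/T$ respectively, Algorithm 1 satisfies, for all $a\in\mathcal A$,*
$$\operatorname{err}(a)\le Q\|a\|_{\hat V^{-1}}+E_\kappa(a)\le\frac{12Q^2}{\sqrt d}\|a\|_{\overline V^{-1}}+E_\kappa(a).$$

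If $\kappa\le Q/\sqrt T$, the term $E_\kappa$ can be dropped at the cost of a factor two.

For LinUCB with $\delta=1/T$, the factor against $\overline V$ is $O(d^{3/2}\log^2T)$. The factor in [ILP] is $O(d^{7/2}\log^{7/2}T\,\log(1/\delta))$, under a condition forcing $\log(1/\delta)=\Omega(d\log(1+T/d))$. Case 3 gives $O(d^{3/2}\log^2T)$ for every demonstrator meeting its hypothesis with $Q=O(d\log T)$, whatever its decision rule.

## 7 CONCLUSION

One ridge regression attains the optimal dimension exponent against $\hat V$ for all three demonstrators. Against $\overline V$, it attains the optimal exponent $3/2$ for the unified problem of [ILP]. We have not determined the exponent against $\overline V$ for LinUCB alone, which lies in $[1,3/2]$, or for Thompson sampling, which lies in $[3/2,5/2]$.

## A PRELIMINARY LEMMAS AND DEFINITIONS

Write $w_t(a)=\|a\|_{V_t^{-1}}$, $w_t=w_t(a_t)\le1$ and $V(\pi)=\sum_a\pi(a)aa^\top$. We use three published facts. The first two are in Lattimore & Szepesvári (2020, Chapters 19 and 21).

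**(F1) Elliptical potential.** $\sum_tw_t^2\le\Gamma:=2d\log(1+T/d)$.

**(F2) Kiefer–Wolfowitz.** On a set spanning $r$ dimensions, $\pi$ is G-optimal if and only if it maximizes $\log\det V(\pi)$, if and only if every *leverage* $\|a\|^2_{V(\pi)^{-1}}$ is at most $r$. Consequently all optimal designs share one moment matrix and are supported on points of leverage $r$. Moreover $aa^\top\preceq rV(\pi)$ for every $a$ in the set. In particular,
$$\|a\|_{W_\ell^{-1}}^2\le\epsilon_\ell^2/(8p_\ell)\qquad(a\in\mathcal A_\ell).\tag{2}$$

**(F3) Hsu et al. (2012).** Suppose $\mathbb Ee^{v^\top\eta}\le e^{\|v\|^2/2}$ for all $v$, and a fixed matrix $A$ has $d$ rows and operator norm at most one. Then $\mathbb P(\|A\eta\|>\sqrt d+\sqrt{2x})\le e^{-x}$.

**Lemma 8.** *For any adaptive choice of actions, with probability at least $1-\delta$, $\|\theta_t-\theta^*\|_{V_t}^2\le\|\theta^*\|^2+q_t$ for all $t$.*

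*Proof.* Let $S_t=\sum_{r<t}\eta_ra_r$, so that $\theta_t-\theta^*=V_t^{-1}(S_t-\theta^*)$. Integrate the supermartingale $\exp(v^\top S_t-\frac12v^\top(V_t-I)v)$ over $v\sim\mathcal N(-\theta^*,I)$. The result is
$$(\det V_t)^{-1/2}\exp\left(\tfrac12\|\theta_t-\theta^*\|_{V_t}^2-\tfrac12\|\theta^*\|^2\right).$$
Apply Ville's inequality and $\log\det V_t\le d\log(1+t/d)$. ∎

## B MISSING PROOFS IN SECTION 4

### B.1 Proof of Theorem 1

Here $o(\cdot)$ refers to $d\to\infty$, uniformly in the other parameters.

**Construction.** Let $k$ be the largest even integer at most $d-2$. Use coordinates $(u,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^k$, setting any remaining coordinate to zero. Put
$$M=\sqrt k/8,\qquad\ell_0=\lceil\log_2d\rceil,\qquad\zeta_j=4^{-j}/T.$$
Call the phases $\ell_0+2i$, for $0\le i<J$, *critical*. All of them are at most $L-2$. The actions are $a^*=(\frac12,0,0)$, the target $a^\circ=(0,\epsilon_{\ell_0}/2,0)$, and the families
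$$B_j=\left\{\left(\tfrac12-3\epsilon_j,\ (-1)^i\epsilon_j/2,\ \pm\zeta_je_i\right):i\le k\right\}\qquad(\ell_0\le j\le L+2),$$
$$H_j^\pm=\left\{\left(\tfrac12-(M+2)\epsilon_j,\ \pm M\epsilon_j,\ \zeta_je_i/2\right):i\le k\right\}\qquad(j\text{ critical}).$$
The parameters are $\theta^*=(1,\sigma,0)$ with $\sigma=\pm1$. Both lie in $\Theta$, and both have optimal action $a^*$ and $\mu^*=1/2$. The gaps are $2.5\epsilon_j$ or $3.5\epsilon_j$ on $B_j$, $2\epsilon_j$ on $H_j^\sigma$, and $(2M+2)\epsilon_j$ on $H_j^{-\sigma}$.

**Step 1: Elimination times.** Call phase $\ell$ *accurate* if $|a^\top(\hat\theta_\ell-\theta^*)|\le\epsilon_\ell/10$ on $\mathcal A_\ell$. Given the past, each such error is Gaussian. By (2), its mean has magnitude at most $\epsilon_\ell/20$ and its variance is at most $\epsilon_\ell^2/(8p_\ell)$. Since $|\mathcal A|\le10dL$ and $p_\ell\ge d+L$, the conditional probability of inaccuracy is at most $20dLe^{-(d+L)/100}=o(1/L)$. Hence the event $G$ that all completed phases are accurate has probability $1-o(1)$.

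While phases are accurate, phase $\ell$ keeps gaps at most $1.8\epsilon_\ell$ and removes gaps above $2.2\epsilon_\ell$. Therefore:

- $B_j$ is removed exactly at the end of phase $j$.
- Each action of $H_j^\sigma$ is removed at the end of phase $j$ or $j+1$.
- $H_j^{-\sigma}$ is gone by the end of phase $j$, and $a^\circ$ by the end of phase $\ell_0$.

**Step 2: Designs.** The uniform design on $B_j$ has a diagonal moment matrix, with leverage function
$$\frac{u^2}{(1/2-3\epsilon_j)^2}+\frac{4x^2}{\epsilon_j^2}+\frac{k\|y\|^2}{\zeta_j^2}.$$
This equals $k+2$ on $B_j$. It is at most $2+5k/16$ on $a^*$, on $B_i$ for $i>j$, on $H_i^\pm$ for $i\ge j$, and on $a^\circ$ when $j=\ell_0$.

By (F2), this design is optimal for $B_j$ together with any of those actions. It is the only optimal design, because the $(u,y_i)$ and $(y_i,y_i)$ moments determine the weights on $B_j$.

Call phase $\ell$ *standard* if its design is uniform on $B_{\max(\ell,\ell_0)}$. If all earlier phases are accurate, then phase $\ell$ is standard unless $\ell-1$ is critical and part of $H_{\ell-1}^\sigma$ survives it. In particular, after an accurate history, each critical phase is standard, and so is phase $L$.

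**Step 3: A critical phase is nearly a fair coin.** Condition on an accurate history before a critical phase $\ell$, and let $n\in[N_\ell,T]$ be its length. Then $W_\ell=I+\operatorname{diag}(g_1,g_2,g_3I_k)$, where
$$g_1\ge n/5\ge g_2=n\epsilon_\ell^2/4\ge d^2,\qquad kg_3\le1/T.$$
The coordinates of $\xi=\hat\theta_\ell-\theta^*$ are independent Gaussians. A coordinate with Gram entry $g$ and true value $\vartheta$ has mean $-\vartheta/(1+g)$ and variance $g/(1+g)^2$. Thus $\mathbb E\|\xi\|^2\le3/d^2$, and $\|\xi\|\le1/M$ with probability $1-o(1)$.

Every action satisfies $\|a^*-a\|\le M\Delta_a$. So when $\|\xi\|\le1/M$, the action $a^*$ is empirically best, and $h\in H_\ell^\sigma$ survives exactly when $\xi^\top(a^*-h)\le0$. For every such $h$, this quantity is within $1/T$ of
$$Z=\epsilon_\ell\big((M+2)\xi_1-\sigma M\xi_2\big).$$
The Gaussian $Z$ has $|\mathbb EZ|\le\sqrt2\operatorname{sd}(Z)/d$ and $\operatorname{sd}(Z)\ge M/\sqrt n\ge T^{-1/2}$. Hence each of the events $Z>1/T$ and $Z<-1/T$ has probability $1/2-o(1)$. The whole family $H_\ell^\sigma$ is therefore removed with probability $1/2-o(1)$, and the whole family survives with probability $1/2-o(1)$.

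**Step 4: Information about the second coordinate.** Write $a_t=(u_t,x_t,y_t)$ and $X=\sum_tx_t^2$. On $G$, at least $L/4$ phases in $[\ell_0,L]$ are standard, and each adds at least $2dp_\ell$ to $X$. So $X\ge cdpL$ on $G$.

Suppose also that all of $H_\ell^\sigma$ survives phase $\ell$. By (F2), $\zeta_\ell^2/4\le(k+2)\mathbb E_{\pi_{\ell+1}}y_i^2$ for every $i$. All other active actions have $\|y\|\le\zeta_\ell/4$. Summing over $i$ gives
$$\pi_{\ell+1}(H_\ell^\sigma)\ge\frac k{k+2}-\frac14\ge\frac12.$$
Phase $\ell+1$ then adds at least $N_{\ell+1}M^2\epsilon_\ell^2/2\ge cd^2p$ to $X$. By Step 3,
$$\mathbb E[X\mathbf 1_G]\ge cdp(L+dJ).$$

For any $v=(v_1,v_2,v_3)$, the identity $x_tv_2=a_t^\top v-u_tv_1-y_t^\top v_3$ gives
$$Xv_2^2\le3\left(\|v\|_{\hat V}^2+Tv_1^2+\|v_3\|^2\right).$$
On $G$, phase $L$ is standard, so $\|v\|_{\hat V}^2\ge N_Lv_1^2/5+\|v_3\|^2$. Also $T<N_{L+2}\le32N_L$. Thus $\hat V\succeq cXff^\top$ on $G$, where $f=(0,1,0)$. Consequently
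$$\hat V\succeq cdpL\,ff^\top\ \text{ on }G,\qquad\overline V\succeq cdp(L+dJ)\,ff^\top.\tag{3}$$

**Step 5: Indistinguishability.** Consider the event that $G$ holds and every $H_\ell^\sigma$ is entirely removed in its critical phase. Multiplying the conditional bounds of Steps 1 and 3, its probability under either sign is at least
$$(1-o(1))\left(\tfrac12-o(1)\right)^J\ge\tfrac23\,3^{-J}.$$
On this event all phases are standard. The demonstration is then one fixed sequence, independent of $\sigma$.

On that input, the estimated reward of $a^\circ$ is nonnegative with probability at least $1/2$, or nonpositive with probability at least $1/2$. Choose $\sigma$ of the opposite sign. Then, with probability at least $3^{-J-1}$, the event $G$ holds and $\operatorname{err}(a^\circ)\ge\epsilon_{\ell_0}/2$. Since $a^\circ=(\epsilon_{\ell_0}/2)f$, the theorem follows from (3). ∎

### B.2 Proof of Theorem 2

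The ratio $(d+q_t)/(d+t)$ is nonincreasing in $t$, and $d+q_t\le\rho_t^2\le2(d+q_t)$. Hence
$$\rho_t/\sqrt{d+t}\ge\rho/(2\sqrt T)\qquad(t\le T).\tag{4}$$

**LinUCB.** Take $\mathcal A=\{0,e_1,\dots,e_d,a\}$ with $a=\mathbf 1/d$. Take $\theta^*=-s\mathbf 1$ with $s\in\{0,s_0\}$ and $s_0=\rho\sqrt d/(2\sqrt T)\le1/2$.

After $n$ pulls, $e_i$ has index $-sn/(n+1)+\rho_t/\sqrt{n+1}$. This strictly decreases in $n$, and by (4) it is positive for a least-pulled $e_i$. By strict convexity of the norm, the index of $a$ is below the average index of the $e_i$.

Both instances therefore cycle through the $e_i$ in the same order, and $\hat V=\overline V\succeq(T/d)I$. Thus $\|a\|_{\hat V^{-1}}\le T^{-1/2}$, while the two rewards of $a$ differ by $s_0$. On one instance the error is at least $s_0/2$ with probability at least $1/2$.

**Thompson sampling.** Take $\mathcal A=\{0\}\cup\{(\frac12,y):\|y\|\le\frac12\}$ and $a=e_1/2$. Take $\theta^*=-se_1$ with $s\in\{0,s_0\}$ and $s_0=\rho d/(32\sqrt T)\le d^{-1/2}$.

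First run the algorithm without the action $0$, with $s=0$. The sample $\tilde\theta_t=(\alpha_t,\xi_t)$ is centered, and the action has $y_t=\xi_t/(2\|\xi_t\|)$. Given the past and the pair $\pm y_t$, the sign of $y_t$ is uniform.

Put $U_t=I+\sum_{r<t}y_ry_r^\top$. Apply Lemma 8 with zero parameter and these signs as noise. With probability at least $1-1/T$, for all $t$,
$$\Big\|\sum_{r<t}y_r\Big\|_{U_t^{-1}}^2\le d\log(1+t/d)+2\log T.$$
On this event, for an absolute constant $C_1$, the Schur complement formula gives
$$\|e_1\|_{V_t^{-1}}^{-2}=1+\frac14\Big(t-1-\Big\|\sum_{r<t}y_r\Big\|^2_{U_t^{-1}}\Big)\ge\frac t8\qquad(t\ge C_1d).\tag{5}$$
Also $\|e_1\|_{V_t^{-1}}\le1$ always. A Gaussian tail bound now gives $|\alpha_t|\le C\rho_t\sqrt{d\log T/(d+t)}$ for all $t\le T$, with probability $1-o(1)$ as $d\to\infty$.

The conditional covariance of $\xi_t$ dominates $\rho_t^2U_t^{-1}$, and $\operatorname{tr}U_t\le d+t$. So at least $d/3$ of its eigenvalues are at least $\rho_t^2d/(2(d+t))$. The chi-square lower tail gives $\|\xi_t\|\ge\rho_td/(4\sqrt{d+t})$, except with probability $e^{-d/48}$. Since $\log T\le cd$ with $c$ small, (4) shows that with probability $1-o(1)$,
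$$\alpha_t+\|\xi_t\|\ge\|\xi_t\|/2\ge2s_0\qquad\text{for all }t\le T.\tag{6}$$

Under $s=s_0$, the shifted sample $\tilde\theta_t+s_0e_1$ has conditional law $\mathcal N(s_0V_t^{-1}e_1,\rho_t^2V_t^{-1})$. The shift does not change the chosen nonzero action. By the chain rule and (5), the KL divergence from the sample sequence under $s=0$ to this shifted sequence is
$$\mathbb E_0\sum_t\frac{s_0^2\|e_1\|^2_{V_t^{-1}}}{2\rho_t^2}\le\frac{Cs_0^2(d+\log T)}d=o(1).$$
By Pinsker's inequality, the two sequences can be coupled to agree with probability $1-o(1)$. By (6), the best nonzero action then has positive sampled reward in both runs at all times. Restoring the action $0$ changes neither run.

Thus, with probability $1-o(1)$, the demonstrations agree and $\hat V\succeq(T/8)e_1e_1^\top$. It follows that $\overline V\succeq(T/9)e_1e_1^\top$ in both instances. The rewards of $a$ differ by $s_0/2$, which proves the claim. ∎

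### B.3 Proof of Proposition 3

Take $\mu=\kappa=T^{-1/4}$, $\mathcal A=\{-1,\kappa\}$, $a=-1$ and $\theta^*\in\{0.6,0.8\}$. Then $\mu\in[\mu^*,\mu^*+\kappa]$ in both instances, and $\hat V\ge\sqrt T$.

The design plays only $-1$ while that action is active. In each of the first two phases, its estimated gap tends to $\theta^*$ in probability. The thresholds are $1$ and $1/2$. With probability $1-o(1)$, both instances therefore play $-1$ for exactly two phases and $\kappa$ afterwards. Their rewards at $a$ differ by $0.2$. ∎

## C MISSING PROOFS IN SECTION 5

### C.1 Proof of Theorem 4

Put $z=\hat V^{-1}\sum_ta_t$ and $v=\mu^*z-\theta^*$. Then $\hat Vv=\sum_t\Delta_ta_t-\theta^*$. By Cauchy–Schwarz,
$$\|v\|_{\hat V}^2=\sum_t\Delta_t\,a_t^\top v-v^\top\theta^*\le D\|v\|_{\hat V},\qquad\|z\|_{\hat V}^2=\sum_ta_t^\top z\le\sqrt T\|z\|_{\hat V}.$$
Since $\hat\theta-\theta^*=v+(m-\mu^*)z$, we get $\operatorname{err}(a)\le(D+\kappa\sqrt T)\|a\|_{\hat V^{-1}}$.

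If $\mu^*\ne0$, the choice of $m$ gives $\lambda=m/\mu^*\in[0,1]$ and $1-\lambda\le\kappa/|\mu^*|$. Now $\hat\theta-\theta^*=\lambda v-(1-\lambda)\theta^*$, so $\operatorname{err}(a)\le D\|a\|_{\hat V^{-1}}+\kappa/|\mu^*|$. ∎

### C.2 Proof of Theorem 5

**Active sets.** Apply (F3) conditionally in each completed phase, with $x=\log(\ell(\ell+1)/\delta)$. The ridge bias has $W_\ell$-norm at most $\sqrt d$. With probability at least $1-\delta$, every such phase satisfies
$$\|\hat\theta_\ell-\theta^*\|_{W_\ell}^2\le(2\sqrt d+\sqrt{2x})^2\le(4/\log6+2)p_\ell\le\tfrac92p_\ell.$$
Call these runs *good*. By (2), their estimation errors on $\mathcal A_\ell$ are at most $3\epsilon_\ell/4$. So gaps at most $\epsilon_\ell/2$ survive phase $\ell$, and gaps above $7\epsilon_\ell/2$ do not. By induction,
$$\{a:\Delta_a\le\epsilon_\ell\}\subseteq\mathcal A_\ell\subseteq\{a:\Delta_a\le7\epsilon_\ell\}.$$
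Hence $D^2\le d+98\sum_{\ell\le L+2}N_\ell\epsilon_\ell^2\le CdpL$.

**Comparing two runs.** Fix a good run, and mark any other good run by primes. For $\ell\le L+2$, put $j=\max(\ell-3,1)\le L$. Then $\mathcal A'_\ell\subseteq\mathcal A_j$ and $N_\ell\le128N_j$.

By (F2), the Gram matrix of primed phase $\ell$ is at most $2N_\ell dV(\pi_j)\preceq256d(W_j-I)$. Each $j$ occurs at most four times, so $\hat V'\preceq1024d\hat V$. Runs that are not good add at most $\delta TI\preceq I$ to the expected Gram matrix. Thus $\overline V\preceq1025d\hat V$, and Theorem 4 gives both bounds. ∎

## D MISSING PROOFS IN SECTION 6

### D.1 Proof of Lemma 6

Fix a regular run and let $(a'_t)$ be an independent run. Gaps are at most two, so $\mathbb E'\sum_t\Delta_{a'_t}^2\le Q^2+12\le13Q^2$. By (1),
$$\operatorname{tr}\big(\hat V^{-1}(\overline V-I)\big)=\mathbb E'\sum_t\|a'_t\|_{\hat V^{-1}}^2\le\frac{8\cdot13Q^2+32Q^2}d.$$
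The trace bounds the largest eigenvalue, so $\overline V-I\preceq136(Q^2/d)\hat V$. Finally, $I\preceq(Q^2/d)\hat V$. ∎

### D.2 Proof of Theorem 7

By Theorem 4 and Lemma 6, it suffices to prove $Q$-regularity with the stated probabilities.

**Case 1: LinUCB.** On the event of Lemma 8, comparing the indices of $a_t$ and $a$ gives
$$\Delta_t+\big(\rho_t-\sqrt{d+q_t}\big)w_t(a)\le\Delta_a+2\rho w_t.\tag{7}$$
Taking $a$ optimal and using (F1) gives $D^2\le d+4\rho^2\Gamma\le Q^2$.

Some $t>T/2\ge d$ has $w_t^2\le2\Gamma/T$. For this $t$ we have $q_t\ge d\log2$. Since $\sqrt d+\sqrt q-\sqrt{d+q}$ increases in $q$, it follows that $\rho_t-\sqrt{d+q_t}\ge\sqrt d/2$. Now (7) and $w_t(a)\ge\|a\|_{\hat V^{-1}}$ give (1).

**Case 2: Thompson sampling.** Write $\tilde\theta_t=\theta_t+\rho_tV_t^{-1/2}g_t$, with $g_t$ standard Gaussian. Put
$$\chi=\sqrt d+\sqrt{2\log(100T/\delta)},\qquad\gamma=\rho(1+\chi)\le C\rho\sqrt p.$$
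Let $F_t=\{\|\theta_t-\theta^*\|_{V_t}\le\rho_t\}$ and $G_t=\{\|g_t\|\le\chi\}$. Each $G_t$ fails with conditional probability at most $\delta/(100T)$. All these events hold together with probability at least $1-2\delta$. On $F_t\cap G_t$, we have $|b^\top(\tilde\theta_t-\theta^*)|\le\gamma w_t(b)$ for every $b$.

Define the following quantities, which depend only on the past:
$$h_t=\max_b\{\rho_tw_t(b)-\Delta_b\}\ge0,\qquad\mathcal U_t=\{b:\Delta_b+h_t\le\gamma w_t(b)\},\qquad\omega_t=\min_{b\in\mathcal U_t}w_t(b).$$
A maximizer $b_t$ in the definition of $h_t$ belongs to $\mathcal U_t$. Also $h_t\le\gamma\omega_t$.

With conditional probability at least $0.02$, we have $b_t^\top(\tilde\theta_t-\theta_t)\ge2\rho_tw_t(b_t)$. If $F_t\cap G_t$ also holds, then
$$\mu^*+h_t\le b_t^\top\tilde\theta_t\le a_t^\top\tilde\theta_t\le\mu^*-\Delta_t+\gamma w_t,$$
so $a_t\in\mathcal U_t$. Therefore $\mathbf 1_{F_t}\omega_t^2\le100\,\mathbb E_tw_t^2$, where $\mathbb E_t$ conditions on the past.

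Since $w_t^2\in[0,1]$, the process $\exp\sum_{r\le t}(\frac12\mathbb E_rw_r^2-w_r^2)$ is a supermartingale. Excluding one more event of probability $\delta$, we obtain
$$\sum_t\omega_t^2\le200\big(\Gamma+\log(1/\delta)\big)\le400\rho^2.$$

Comparing $a_t$ with the action attaining $\omega_t$ gives $\Delta_t\le2\gamma\omega_t+\gamma w_t$. Hence $D\le C\gamma\rho$. Finally, some round has $\omega_t\le20\rho/\sqrt T$. In that round, for every $a$,
$$\sqrt d\,\|a\|_{\hat V^{-1}}\le\rho_tw_t(a)\le\Delta_a+h_t\le\Delta_a+20\gamma\rho/\sqrt T.$$
This proves (1).

**Case 3: An arbitrary demonstrator.** Let $\mathcal N\subseteq4\Theta$ be a $T^{-1/2}$-net of $4\Theta$ with at most $(9T)^d$ points. For $\theta\in\mathcal N$, let $F_\theta$ be the event that $D$, computed under $\theta$, exceeds $Q$ and that $\sum_t(a_t^\top(\theta-\theta^*))^2\le4d$.

Let $\Lambda_\theta=d\mathbb P_\theta/d\mathbb P_{\theta^*}$ be the likelihood ratio of the full history. For Gaussian noise,
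$$\Lambda_\theta^{-1}=\Lambda_{2\theta^*-\theta}\exp\sum_t\big(a_t^\top(\theta-\theta^*)\big)^2.$$
Cauchy–Schwarz therefore gives
$$\mathbb P_{\theta^*}(F_\theta)^2\le\mathbb P_\theta(F_\theta)\,\mathbb E_{\theta^*}[\Lambda_\theta^{-1}\mathbf 1_{F_\theta}]\le(9T)^{-4d}e^{4d}.$$
By a union bound, with probability at least $1-2/T$, no $F_\theta$ occurs and $D\le Q$.

Work on this event, and put $\varepsilon=4Q/\sqrt T\le1$. Let $a$ maximize $\|a\|_{\hat V^{-1}}/(\Delta_a+\varepsilon)$, and suppose that this ratio exceeds $1/\sqrt d$. Define
$$v=(\Delta_a+\varepsilon)\,\hat V^{-1}a/\|a\|_{\hat V^{-1}}^2.$$
Then $\|v\|_2\le\|v\|_{\hat V}<\sqrt d$. By maximality, $|b^\top v|\le\Delta_b+\varepsilon\le3$ for all $b\in\mathcal A$. So $\theta^*+v\in4\Theta$, and a nearest net point $\theta$ satisfies
$$\Big(\sum_t(a_t^\top(\theta-\theta^*))^2\Big)^{1/2}<\sqrt d+1\le2\sqrt d,\qquad a^\top\theta\ge\mu^*+\varepsilon-T^{-1/2}.$$
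Under $\theta$, the gap of $a_t$ is at least $\varepsilon-T^{-1/2}-a_t^\top(\theta-\theta^*)$. By the triangle inequality, the vector of these gaps has Euclidean norm greater than $4Q-2-\sqrt d\ge Q$. Thus $F_\theta$ occurs, a contradiction. Hence $\sqrt d\,\|b\|_{\hat V^{-1}}\le\Delta_b+\varepsilon$ for all $b\in\mathcal A$, which proves (1). ∎
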